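# Exponential Lower Bounds for Non-Probabilistic Compositional Abstractions of Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable stability conditions, a network of stochastic control systems can be abstracted component by component using finite, non-probabilistic transition systems. The known constructions follow the noise-free dynamics. Their local models are small, but their mean-square precision is conservative.

In this paper, we determine the worst-case price of removing this conservatism. We fix a sampling time $\tau<1$ and consider scalar components with unit decay rate, at most $d\ge2$ neighbors and coupling gain $\gamma<1$, where only components without neighbors may have state-dependent diffusion. Any vector of local precisions attained by an input-preserving compositional abstraction can be attained, up to $\delta$, with $\exp(\delta^{-\alpha+o(1)})$ states per component, where $\alpha=\ln d/\ln(1/\gamma)$. We prove that the exponent $\alpha$ is optimal. For acyclic networks of degree two and gain $\sqrt2$, the blow-up can occur at a fixed, attainable precision: $N^{1-o(1)}$ of the $N$ scalar components need $\exp(N^{1-o(1)})$ states each, although $\exp(N^{1+o(1)})$ states suffice for the whole network.

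## I. Introduction

Finite abstractions reduce controller synthesis for continuous systems to games on finite graphs. An incrementally stable stochastic system has abstractions that carry no probabilities, with closeness measured by a moment of the distance between the random state and an abstract point [1]. These abstractions are exponentially large in the dimension. Mallik, Soudjani, Schmuck and Majumdar [2] therefore abstract each component of a network separately, and connect the results using disturbance bisimulation [3]. A scalar component is then represented by a one-dimensional grid, however large the network is.

The precision certified in [2] has a positive floor, which refining the grids does not remove. Part of this floor is unavoidable, since a point cannot approximate a random variable better than its standard deviation. Another part comes from following noise-free trajectories and treating the fluctuations of neighbors as adversarial. One might hope to remove the second part with somewhat richer local models, for example by recording a few moments.

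In this paper, we show that this is impossible in general, and we quantify the obstruction. We keep only the architecture of [2]: every component is replaced by a finite, non-blocking transition system, which reads its neighbors' abstract states once per sampling period $\tau<1$. Our results are as follows.

1. For the weakly coupled scalar networks of Def. 2.2, coming within $\delta$ of the local precisions attainable by input-preserving abstractions takes $\delta^{-\alpha}$ *bits* per component in the worst case. The upper and lower bounds agree up to powers of $\ln(1/\delta)$ (Thm. 5.1).
2. There are acyclic networks of gain $\sqrt2$ for which, at a fixed precision, many scalar components each need almost as many bits as an abstraction of the entire network (Thm. 5.2).

Both lower bounds use one family of networks, whose components satisfy the regularity and incremental stability assumptions of [2]. The noise selects a random position at which two input words are compared. Averaging over independent copies turns the outcome into a nearly deterministic signal, which a precise abstraction must reproduce. Having no randomness, the abstraction must send a constant fraction of a word through a few components.

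The closest constructions are [2] and the recent discrete-time work of Saharsh et al. [4], which also passes through the noise-free system. Both give sufficient conditions. Delimpaltadakis and Gleizer [5] prove rate-distortion lower bounds for monolithic abstractions of autonomous deterministic systems. Jain et al. [6] prove that bounded-memory message passing cannot reach the reconstruction threshold on trees. We know of no earlier lower bound on the size forced by compositionality in the setting of [2]. The gap between randomized and deterministic equality testing, and the cut-and-paste argument behind it, are classical [7], [8]. Our contribution is to realize this gap in contracting differential equations at essentially the smallest possible signal loss. Our upper bound adapts the use of input histories as abstract states [9], [10].

Sec. II defines the networks. Sec. III defines compositional abstractions and gives the upper bound. Sec. IV presents the example, and Sec. V derives the two results above. The proofs are collected in the appendix.

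## II. Stochastic Control Systems

### A. Notation

We write $\|x\|$ for the infinity norm of a vector, $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ for a real random variable, and $x_+=\max\{x,0\}$. Let $\varphi_m(t)=t^{m-1}e^{-t}/(m-1)!$, $t\ge0$, be the Gamma density, and let $\Phi_m$ be its distribution function. Then $\varphi_m*\varphi_{m'}=\varphi_{m+m'}$.

Throughout, the sampling time is $\tau\in(0,1)$, and $\rho:=\tau e^{1-\tau}<1$. The inequalities of Markov and Chernoff give
$$\Phi_m(2m)\ge\tfrac12,\qquad \Phi_m(m\tau)\le\rho^m. \tag{2.1}$$

### B. Networks

Let $I$ be a set of $N$ components. Component $i$ is influenced by its neighbors $\mathcal N(i)\subseteq I\setminus\{i\}$. We draw an edge $j\to i$ if $j\in\mathcal N(i)$, and denote by $\operatorname{dist}(j,i)$ the length of a shortest directed path from $j$ to $i$, which may be infinite.

**Definition 2.1.** A *network* is a system of scalar equations
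$$d\xi_i=\big(-\xi_i+g_i(u_i,\xi_{\mathcal N(i)})\big)dt+\sigma_i(\xi_i)\,dB_i,\qquad i\in I, \tag{2.2}$$
with independent Brownian motions $B_i$, compact input sets $U_i\subseteq[0,1]$, and a compact box $X=\prod_iX_i$ of initial states. The *forcing* $g_i$ and the *diffusion* $\sigma_i$ are bounded, $\sigma_i$ is 1-Lipschitz, and
$$|g_i(u,w)-g_i(u',w')|\le|u-u'|+\gamma\|w-w'\|$$
for a constant $\gamma$, called the *gain*.

Inputs are deterministic and constant on sampling intervals. We write $u(k)$ for the input on $[k\tau,(k+1)\tau)$ and $\xi^{x,u}$ for the solution from $x\in X$.

Every component admits the $\delta$-ISS-$M_2$ Lyapunov function $V=(x-x')^2$ in the sense of [2], because its generator satisfies
$$\mathcal LV\le-\tfrac12V+4|u-u'|^2+4\gamma^2\|w-w'\|^2 .$$

**Definition 2.2.** Let $d\ge2$ and $0<\gamma<1$. The class $\mathcal C(d,\gamma)$ consists of the networks of gain $\gamma$ s.t., for all $i$,

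- $|\mathcal N(i)|\le d$, $X_i\subseteq[0,1]$, $0\le g_i\le1$ and $|\sigma_i|\le1$;
- $\sigma_i$ is constant if $\mathcal N(i)\ne\emptyset$.

We put $\alpha:=\ln d/\ln(1/\gamma)$.

## III. From Networks to Compositional Abstractions

### A. Abstractions and Their Precision

The distance between a random variable and a point depends only on the law of the former. We therefore use laws $\pi$ on $\mathbb R^I$ as concrete states, and write $\pi^u$ for the law after one period with input $u$.

**Definition 3.1.** A *compositional abstraction* assigns to each $i$ a finite state set $Q_i$, a nonempty input set $\hat U_i$, an output map $H_i:Q_i\to\mathbb R$, and a transition map
$$F_i:Q_i\times\hat U_i\times\prod_{j\in\mathcal N(i)}Q_j\to2^{Q_i}\setminus\{\emptyset\}.$$
The composed transition map is $F(q,\hat u)=\prod_iF_i(q_i,\hat u_i,q_{\mathcal N(i)})$.

**Definition 3.2.** The abstraction has *precision* $\varepsilon=(\varepsilon_i)_{i\in I}$ if there is a relation $R$ that relates the point mass at each $x\in X$ to some abstract state, and s.t. for all $(q,\pi)\in R$:

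- (a) $\int|x_i-H_i(q_i)|^2\,d\pi(x)\le\varepsilon_i^2$ for all $i$;
- (b) for every $u$ there are $\hat u$ and $q'\in F(q,\hat u)$ with $(q',\pi^u)\in R$;
- (c) for every $\hat u$ and $q'\in F(q,\hat u)$ there is $u$ with $(q',\pi^u)\in R$.

It is *input-preserving* if $\hat U_i=U_i$, all $F_i$ are single-valued, and (b), (c) hold with $\hat u=u$. A *monolithic* abstraction is a single finite transition system with outputs in $\mathbb R^I$ that admits such a relation.

**Remark 3.3.** In [2], $Q_i$ is a grid, $H_i$ is the identity, and $R$ is a product of local disturbance bisimulations. We impose none of these restrictions. Each local model may even be designed with full knowledge of the network.

**Remark 3.4 (change of units).** For weights $\lambda_i>0$, equal to 1 on components with inputs, the variables $\lambda_i\xi_i$ again form a network. Its gain is at most $\gamma\max_{j\to i}\lambda_i/\lambda_j$, and the Lipschitz constants of the diffusions are unchanged. Abstractions of the two networks correspond by multiplying $H_i$ and $\varepsilon_i$ by $\lambda_i$.

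### B. Approaching the Best Precision

Information crosses one edge of an abstraction per period. The next definition keeps this constraint and drops finiteness. A *scenario* $(x,u,k)$ consists of a point $x\in X$, an input sequence and a time $k\ge0$.

**Definition 3.5.** A *predictor with error* $\varepsilon$ is a family of numbers $y_i(x,u,k)$ s.t.
$$\|\xi_i^{x,u}(k\tau)-y_i(x,u,k)\|_2\le\varepsilon_i,$$
and $y_i(x,u,k)$ depends on $u$ only through the values $u_j(k-l)$ with $\operatorname{dist}(j,i)<l\le k$.

An input-preserving abstraction of precision $\varepsilon$ yields a predictor with error $\varepsilon$: fix an abstract state related to each $x$, and read the outputs along the run. The dependence condition follows by induction on $k$. The next theorem is a converse, with a local size independent of $N$.

**Theorem 3.6.** Suppose that a network in $\mathcal C(d,\gamma)$ has a predictor with error $\varepsilon$, and let $0<\delta\le\frac12$. Then it has an input-preserving compositional abstraction of precision $(\varepsilon_i+\delta)_i$ with
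$$\ln|Q_i|\le C\tau^{-1}\delta^{-\alpha}\ln^2(1/\delta).$$
The composed states occurring in its relation form a monolithic abstraction with at most $\exp(C\tau^{-1}N\ln^2(1/\delta))$ states. The constant $C$ depends only on $d$ and $\gamma$.

## IV. A Network That Tests Equality

This section contains the main construction. Fix integers $d,D\ge2$ and a noise intensity $s\in(0,1]$, and put
$$K=d^D,\qquad h=\lceil4\log_2D\rceil,\qquad M=2^h,\qquad L=D+2+h .$$
Thus $D^4\le M<2D^4$. We use the same symbol for a component and its state.

**Definition 4.1.** A *block* has the following components for each $v\in\mathbb Z/K\mathbb Z$.

| Layer | Component | Forcing |
|---|---|---|
| $0$ | source $Z_v$ | $0$ |
| $0$ | data component $P_v$ | its input $u\in\{0,1\}$ |
| $1$ | $A_{0,v}$ | $\min\{P_v,(Z_v-\frac14)_+\}$ |
| $\ell+1$, for $1\le\ell\le D$ | $A_{\ell,v}$ | $\max_{0\le m<d}A_{\ell-1,\,dv+m}$ |
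| $D+2$ | comparator $Y_v$ | $\frac12\lvert A_{D,v}-A'_{D,v}\rvert$ |

It also has components $P'_v$ and $A'_{\ell,v}$, defined like $P_v$ and $A_{\ell,v}$, with their own inputs but the *same* sources. The sources have diffusion $\sigma(x)=s(\min\{x,1-x\})_+$, and all other diffusions vanish.

The network $\Sigma_D$ consists of $M$ disjoint blocks and, for each $v$, a complete binary tree whose leaves are the $M$ copies of $Y_v$. Each inner vertex is a component forced by the average of its two children. The *root* $O_v$ lies in layer $L$. Only data components have inputs, and $X=[0,1]^I$.

We extend the forcings beyond $X$ by clipping their arguments to $[0,1]$. The box $X$ is invariant, and all drifts and diffusions vanish at the origin, as required in [2]. The network is acyclic, has gain 1, and has in- and out-degrees at most $d$. Its size is
$$N=MK(2D+7)-K=\Theta(KD^5). \tag{4.1}$$
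The de Bruijn wiring $dv+m$ provides a path from every $A_{0,v}$ to every $A_{D,w}$ in the same block. Giving layer $\ell$ the weight $\gamma^\ell$ in Rem. 3.4 turns $\Sigma_D$ into a member of $\mathcal C(d,\gamma)$.

For $a,a'\in\{0,1\}^K$, the *input $(a,a')$* applies the constants $a_v$ and $a'_v$ to all copies of $P_v$ and $P'_v$. The first lemma shows that the means at the roots separate equal words from distant ones.

**Lemma 4.2.** There is $p>0$, depending only on $s$, with the following property. Put
$$T=\ln K+2+2L,\qquad \Gamma=\frac{p}{256e^2T}.$$
Then there is $x^0\in X$ s.t. the solution from $x^0$ under input $(a,a')$ satisfies, for every $w$:

- (i) if $a=a'$, then $O_w\equiv0$;
- (ii) if $a$ and $a'$ differ in at least $K/4$ positions, then $\mathbb EO_w(k\tau)\ge\Gamma$ for some $k\le\lceil T/\tau\rceil$.

The gap $\Gamma$ has order $1/D$. The second lemma shows that a much finer precision is attainable at the roots, so the lower bound below is not vacuous.

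**Lemma 4.3.** Let $\varepsilon_i^0=0$ for data components, $\varepsilon^0_i=2^{-j/2}+\rho^D$ for tree vertices at height $j\ge1$, and $\varepsilon^0_i=1$ otherwise. For every $0<\delta\le\frac12$, the network $\Sigma_D$ has an input-preserving compositional abstraction of precision $(\varepsilon^0_i+\delta)_i$. At most $\exp(C\tau^{-1}N(D+\ln\frac1\delta)^2)$ composed states occur in its relation, where $C$ depends only on $d$.

**Theorem 4.4.** There is $c>0$, depending only on $d$ and $s$, s.t. the following holds for all $D\ge2$ and $\tau\in(0,1)$. If a compositional abstraction of $\Sigma_D$ has precision
$$\varepsilon_i\le\tau/4\ \text{ at data components},\qquad\varepsilon_i\le c/D\ \text{ at roots}, \tag{4.2}$$
then at least $K$ of its components satisfy $\ln|Q_i|\ge c\,\tau K/D^5$.

**Remark 4.5.** The theorem allows nondeterministic abstractions that are not input-preserving. Its proof uses condition (a) only through $|\mathbb E\xi_i-H_i|\le\varepsilon_i$. It therefore holds for every moment of order at least one. It also holds when outputs are random variables, as in [10], since they can be replaced by their means.

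One state with output $\frac12$ gives precision $\frac12$ at any component of $\Sigma_D$. At the roots, (4.2) improves on this by only a factor $O(\ln N)$. Without noise, the grid construction of [2], [3] achieves this improvement cheaply.

**Proposition 4.6.** If the diffusions of $\Sigma_D$ are set to zero, there is an input-preserving compositional abstraction with $\lceil4/\tau^2\rceil+1$ states per component and precision $(5\ell+1)\tau/4$ in layer $\ell$.

For example, take $\tau=D^{-3}$ with $D$ large. Without noise, (4.2) is met with $O(\ln^6N)$ states per component. With any fixed $s>0$ it can still be met, by Lemma 4.3, but some components then need $\exp(N^{1-o(1)})$ states.

## V. Limits of Compositional Abstraction

We now combine Sec. III and Sec. IV, using two different changes of units.

### A. Weakly Coupled Networks

Let $S(\delta)$ be the least integer with the following property. Whenever a network in $\mathcal C(d,\gamma)$ has an input-preserving compositional abstraction of precision $\varepsilon$, it has a compositional abstraction of precision $(\varepsilon_i+\delta)_i$ with at most $S(\delta)$ states per component.

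**Theorem 5.1.** Fix $d\ge2$ and $\gamma,\tau\in(0,1)$. There is a constant $C$ s.t., for all sufficiently small $\delta$,
$$\frac{\delta^{-\alpha}}{\ln^C(1/\delta)}\ \le\ \ln S(\delta)\ \le\ C\,\delta^{-\alpha}\ln^2(1/\delta),\qquad \alpha=\frac{\ln d}{\ln(1/\gamma)} .$$
Both bounds also hold if the second abstraction must be input-preserving.

Thus no positive bound on the coupling gain, however small, makes the worst-case local size polynomial in $1/\delta$.

### B. Composition at a Fixed Precision

The last result uses one precision for all components, independent of $N$. Its positive part holds in the stronger metric $(\mathbb E\|\cdot\|^2)^{1/2}$ of [2], applied to the whole state vector.

**Theorem 5.2.** Fix $\tau\in(0,1)$, $s\in(0,1]$ and $0<\epsilon\le\tau/4$. There are $c,C>0$ and, for infinitely many $N$, an acyclic network of $N$ components with the following properties. It has in- and out-degrees at most 2, gain $\sqrt2$, $s$-Lipschitz diffusions, and an invariant box $X$ with sides $O(\ln^{3/2}N)$. Moreover:

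- (i) It has a compositional abstraction whose related pairs satisfy $\int\|x-H(q)\|^2d\pi(x)\le\epsilon^2$. It has a monolithic abstraction with the same guarantee and at most $\exp(CN\ln^2N)$ states.
- (ii) In every compositional abstraction with all $\varepsilon_i\le\tau/4$, at least $cN/\ln^5N$ components have at least $\exp(cN/\ln^{10}N)$ states each.

## VI. Conclusion

For the class $\mathcal C(d,\gamma)$, the best input-preserving precision can be approached with local models whose size does not depend on the network. In the worst case this size is exponential, with the exponent given in Thm. 5.1. Hence no construction with the architecture of [2] can be both nearly optimal in precision and locally polynomial in size on this class.

The lower bounds are worst-case statements, and the number of bits they require decreases linearly with $\tau$. They do not cover abstractions with probabilistic transitions, such as [11], or abstractions with additional communication edges. We have not determined the optimal exponent when coupled components may also have state-dependent diffusion.

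## Appendix

We use two standard facts.

- *Passage times* [12, Sec. 3.5.C]. For $b,\nu>0$, the process $B_t-\nu t$ reaches $b$ with probability $e^{-2\nu b}$. Conditionally on reaching it, the passage time has mean $b/\nu$.
- *Hoeffding's inequality* [13]. An average of $m$ independent $[0,1]$-valued variables exceeds its mean by $t$ or more with probability at most $e^{-2mt^2}$. The same bound holds for the lower tail.

### A. Proof of Thm. 4.4

Let $x^0,T,\Gamma$ be as in Lemma 4.2, and put $n=\lceil T/\tau\rceil\le2T/\tau$. Since $T=O(D)$, we can choose $c$ s.t. $c/D<\Gamma/2$ for all $D$. Fix an abstract state $q^0$ related to $x^0$. All coordinates of $x^0$ except the sources are zero (see the proof of Lemma 4.2).

*Step 1: a family of abstract runs.* For $b\in\{0,1\}$, apply the constant input $b$ to all data components. Condition (b) gives a matching abstract run from $q^0$. Let $r_j^b$ be its restriction to the data component $j$. Then
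$$|H_j(r_j^b(k))-b(1-e^{-k\tau})|\le\tau/4\quad\text{for all }k. \tag{A.1}$$
Since $j$ has no neighbors, it can follow $r_j^b$ whatever the other components do.

For every other component, fix one abstract input, and fix one successor for each value of its own and its neighbors' states. For $a,a'\in\{0,1\}^K$, let $q^{a,a'}$ be the run from $q^0$ in which these choices are used, each copy $j$ of $P_v$ follows $r_j^{a_v}$, and each copy $j$ of $P'_v$ follows $r_j^{a'_v}$.

*Step 2: the run $q^{a,a'}$ tracks the input $(a,a')$.* By (c), the run is matched by some concrete input sequence $u$. Consider a data component $j$ following $r_j^b$. By (a) and (A.1), its concrete state satisfies
$$|\xi_j(k\tau)-b(1-e^{-k\tau})|\le\tau/2\quad\text{for all }k.$$
If $l$ were the first index with $u_j(l)\ne b$, the left side at $k=l+1$ would equal $1-e^{-\tau}>\tau/2$. Hence $u$ is the input $(a,a')$. In particular, the output of $O_w$ along $q^{a,a'}$ differs from $\mathbb EO_w(k\tau)$ by less than $\Gamma/2$.

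*Step 3: cut and paste.* By Hoeffding's inequality, a Hamming ball of radius $K/4$ has at most $2^Ke^{-K/8}$ elements. The greedy Gilbert–Varshamov construction thus gives a set $\mathcal G\subseteq\{0,1\}^K$ of at least $e^{K/8}$ words with pairwise distances at least $K/4$.

Fix $w$. Let $\mathsf t(a)$ list the abstract states of the $M$ copies of $A_{D,w}$ along $q^{a,a'}$ at times $0,\dots,n-1$. This list does not depend on $a'$, because there is no path from a primed data component to $A_{D,w}$. Define $\mathsf t'(a')$ in the same way from the copies of $A'_{D,w}$. Every edge entering the tree of $O_w$, including its leaves, comes from these $2M$ components. So $\mathsf t(a)$ and $\mathsf t'(a')$ determine the outputs of $O_w$ up to time $n$.

Suppose that $\mathsf t(a)=\mathsf t(\tilde a)$ for distinct $a,\tilde a\in\mathcal G$. Then $O_w$ has the same outputs up to time $n$ along $q^{a,a}$ and $q^{\tilde a,a}$. By Step 2 and Lemma 4.2, all these outputs are below $\Gamma/2$ on the first run, and one is above $\Gamma/2$ on the second. This is a contradiction, so $\mathsf t$ is injective on $\mathcal G$.

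Summing over the $M$ copies $i$ of $A_{D,w}$, we get $n\sum_i\ln|Q_i|\ge K/8$. One copy therefore satisfies
$$\ln|Q_i|\ge\frac K{8nM}\ge\frac{\tau K}{32\,TD^4}.$$
The $K$ values of $w$ give distinct components. Decreasing $c$ if necessary completes the proof. ∎

### B. Proof of Thm. 3.6

For integers $r,n\ge1$, put $J_i=\{j:\operatorname{dist}(j,i)\le r\}$ and $\kappa=(1-\gamma)/4$. We first show that only nearby, recent inputs matter.

**Lemma A.1.** Let $(x,u,k)$ and $(x',u',k')$ be scenarios of a network in $\mathcal C(d,\gamma)$ with $\min\{k,n\}=\min\{k',n\}=:m$. Suppose that
$$|x_j-x_j'|\le\omega,\qquad|u_j(k-l)-u'_j(k'-l)|\le\omega$$
for all $j\in J_i$ and $1\le l\le m$. Then the solutions can be coupled s.t.
$$\|\xi_i^{x,u}(k\tau)-\xi_i^{x',u'}(k'\tau)\|_2\le\gamma^r+C_0|J_i|(\omega+e^{-\kappa n\tau}),$$
where $C_0\ge1$ depends only on $\gamma$.

*Proof.* Drive the last $m$ periods of both solutions by the same Brownian motions. Let $\Delta_j(t)$, $0\le t\le m\tau$, be their difference during these periods, and put $\theta=\max_{j\in J_i}\|\Delta_j(0)\|_2$. Itô's formula gives $\frac d{dt}\mathbb E\xi_j^2\le-\mathbb E\xi_j^2+2$, so $\mathbb E\xi_j^2\le2$ and $\theta\le3$. If $m<n$, then $k=k'=m$ and $\theta\le\omega$.

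For $j\in J_i$ without neighbors,
$$\tfrac d{dt}\mathbb E\Delta_j^2\le-\mathbb E\Delta_j^2+2\omega\,\mathbb E|\Delta_j|\le-\tfrac12\mathbb E\Delta_j^2+2\omega^2 .$$
Hence the sum $\zeta(t)$ of $|\Delta_j(t)|$ over these $j$ satisfies
$$\|\zeta(t)\|_2\le|J_i|(\theta e^{-t/4}+2\omega). \tag{A.2}$$

Put $\chi_j=\gamma^{r-\operatorname{dist}(j,i)}$. Let $\psi(t)$ be the maximum of $(|\Delta_j(t)|-\chi_j)_+$ over those $j\in J_i$ that have neighbors, or zero if there are none. For such $j$, the noise cancels in $\Delta_j$, and the two forcings differ by at most
$$\chi_j+\omega+\zeta+\gamma\psi .$$
Indeed, if $\operatorname{dist}(j,i)=r$, this holds because $\chi_j=1$ and $0\le g_j\le1$. Otherwise every neighbor $j'$ lies in $J_i$ and satisfies $|\Delta_{j'}|\le\chi_j/\gamma+\psi+\zeta$.

With $\Delta_*=\sum_{j\in J_i}|\Delta_j(0)|$, variation of constants gives, pathwise,
$$\psi(t)\le e^{-t}\Delta_*+\int_0^te^{-(t-t')}\big(\omega+\zeta(t')+\gamma\psi(t')\big)dt'.$$
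Gronwall's inequality, applied to $e^t\psi(t)$, yields
$$\psi(t)\le e^{-(1-\gamma)t}\Delta_*+\int_0^te^{-(1-\gamma)(t-t')}\big(\omega+\zeta(t')\big)dt'.$$
By (A.2) and Minkowski's inequality, $\|\psi(t)\|_2+\|\zeta(t)\|_2\le C_\gamma|J_i|(\theta e^{-\kappa t}+\omega)$. Finally, $|\Delta_i|\le\gamma^r+\psi+\zeta$. Take $t=m\tau$ and use the bounds on $\theta$. ∎

We now construct the abstraction. Choose
$$r=\Big\lceil\frac{\ln(2/\delta)}{\ln(1/\gamma)}\Big\rceil,\qquad\bar J=2d\,(2/\delta)^\alpha,\qquad\omega=\frac{\delta}{4C_0\bar J},\qquad n=\Big\lceil\frac{\ln(1/\omega)}{\kappa\tau}\Big\rceil .$$
Then $|J_i|\le2d^r\le\bar J$, and the bound in Lemma A.1 is at most $\delta$.

*States.* The *view* of $i$ in the scenario $(x,u,k)$ consists of

- the counter $m=\min\{k,n\}$;
- the integers $\lfloor x_j/\omega\rfloor$ for $j\in J_i$;
- the integers $\lfloor u_j(k-l)/\omega\rfloor$ for $j\in J_i$ and $\operatorname{dist}(j,i)<l\le m$.

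Let $Q_i$ be the set of views that occur.

*Transitions.* The view of $i$ at time $k+1$ is determined by $u_i(k)$ and the views of $i$ and its neighbors at time $k$. This is clear for the counter, the initial values and the inputs of $i$. For $j\in J_i\setminus\{i\}$, choose $i'\in\mathcal N(i)$ with $\operatorname{dist}(j,i')=\operatorname{dist}(j,i)-1$. The entry $(j,l)$ of the new view is then the entry $(j,l-1)$ of the old view of $i'$. This defines $F_i$ on all arguments arising from scenarios. Elsewhere, choose any single successor.

*Outputs.* For each view $q_i$, choose a scenario $(x^\circ,u^\circ,k^\circ)$ producing it, and set $H_i(q_i)=y_i(x^\circ,u^\circ,k^\circ)$. Let $(x,u,k)$ be any scenario with the same view. Obtain $u'$ from $u^\circ$ by setting
$$u'_j(k^\circ-l)=u_j(k-l)\quad\text{for }j\in J_i,\ 1\le l\le\min\{\operatorname{dist}(j,i),m\}.$$
The predictor ignores these entries, so $y_i(x^\circ,u',k^\circ)=H_i(q_i)$. Lemma A.1 applies to $(x,u,k)$ and $(x^\circ,u',k^\circ)$. The triangle inequality gives
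$$\|\xi_i^{x,u}(k\tau)-H_i(q_i)\|_2\le\varepsilon_i+\delta .$$

For every scenario, relate its tuple of views to the law of $\xi^{x,u}(k\tau)$. This relation covers $X$ and satisfies (a)–(c) with $\hat u=u$.

*Size.* We have $|Q_i|\le(n+1)(1+1/\omega)^{(n+1)\bar J}$. A tuple occurring in the relation is determined by the counter, the rounded initial state and the last $m$ rounded inputs. So there are at most $(n+1)(1+1/\omega)^{(n+1)N}$ such tuples, and they are closed under transitions. Since $\ln(1/\omega)=O(\ln(1/\delta))$, both bounds follow. ∎

### C. Proof of Other Statements

*Proof of Lemma 4.2.* Put $\nu=1/s+s/2\ge1$ and $b=\ln K/(2\nu)$. Let $x^0$ equal $\frac14e^{-sb}$ at the sources and zero elsewhere.

If $a=a'$, the two sides of each block solve the same equations from the same initial values. All comparators and roots then stay at zero, which proves (i).

For (ii), consider one block. Until it reaches $\frac12$, a source is the geometric Brownian motion
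$$Z_v(t)=\tfrac14\exp\big(s(B_v(t)-\nu t-b)\big).$$
Let $T_v$ be its hitting time of $\frac14$. Then $\mathbb P(T_v<\infty)=1/K$, and the conditional mean of $T_v$ is $b/\nu\le\frac12\ln K$. Markov's inequality gives $\mathbb P(T_v\le\ln K)\ge1/(2K)$.

Let $p$ be the probability that $\frac14\exp(s(B_t-\nu t))$ stays below $\frac12$ on $[0,2]$ and above $\frac38$ on $[1,2]$. It is positive, because these conditions define a nonempty open set of Brownian paths. Let $E_v$ be the event that

- $T_v\le\ln K$ and $Z_v\ge\frac38$ on $[T_v+1,T_v+2]$, and
- $T_{v'}=\infty$ for all $v'\ne v$.

These events are disjoint. Independence and the strong Markov property give
$$\mathbb P(E_v)\ge\frac p{2K}\Big(1-\frac1K\Big)^{K-1}\ge\frac p{2eK}.$$

Suppose that $a_v\ne a'_v$, say $a_v=1$ and $a'_v=0$. On $E_v$, all components $A'_{0,v'}$ have zero forcing, so $A'_{D,w}\equiv0$. On $[T_v+1,T_v+2]$, the forcing of $A_{0,v}$ is at least $\min\{1-e^{-1},\frac18\}=\frac18$. Following a path from $A_{0,v}$ to $A_{D,w}$, and using that a maximum dominates each of its arguments, we obtain
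$$Y_w\ge\tfrac1{16}\,\varphi_{D+2}*\mathbf 1_{[T_v+1,T_v+2]}\quad\text{on }E_v .$$
Since $T-(T_v+2)\ge2L$, inequality (2.1) gives
$$\int_0^T(\varphi_h*Y_w)(t)\,dt\ge\tfrac1{16}\Phi_L(2L)\ge\tfrac1{32}\quad\text{on }E_v .$$

The blocks are identically distributed, so $\mu(t):=\mathbb EO_w(t)$ equals $(\varphi_h*\mathbb EY_w)(t)$. Summing over the positions where the words differ,
$$\int_0^T\mu(t)\,dt\ge\frac K4\cdot\frac p{2eK}\cdot\frac1{32}=\frac p{256e}.$$
Thus $\mu(t)\ge e\Gamma$ for some $t\le T$. Forcings are nonnegative, so $\dot\mu\ge-\mu$. For $k=\lceil t/\tau\rceil$ we get $\mu(k\tau)\ge e^{-\tau}\mu(t)\ge\Gamma$. ∎

*Proof of Lemma 4.3.* Let $i$ lie in layer $\ell$, and let $(x,u,k)$ be a scenario. Let $\tilde\xi$ be the solution with the same noise, but with the inputs in the last $\min\{\ell,k\}$ periods replaced by zero. Set $y_i(x,u,k)=\mathbb E\tilde\xi_i(k\tau)$. Every data component with a path to $i$ is at distance exactly $\ell$, so the dependence condition of Def. 3.5 holds. The error is zero at data components and at most 1 everywhere.

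Now let $i$ be a tree vertex at height $j$, so that $\ell\ge D$. By induction on $m$, at time $t$ after the replacement begins, $\xi$ and $\tilde\xi$ differ in layer $m$ by at most $\Phi_{m+1}(t)$, pathwise. Hence
$$|\xi_i(k\tau)-\tilde\xi_i(k\tau)|\le\Phi_{\ell+1}(\ell\tau)\le\Phi_\ell(\ell\tau)\le\rho^D .$$
For any initial point and input, linearity of the tree gives
$$\xi_i(t)=\text{(deterministic term)}+2^{-j}\sum_Y(\varphi_j*Y)(t), \tag{A.3}$$
where $Y$ ranges over the $2^j$ leaves below $i$. The summands lie in $[0,1]$ and are independent, as they belong to different blocks. The same holds for $\tilde\xi_i$, whose standard deviation is therefore at most $2^{-j/2}$. So $y$ is a predictor with error $\varepsilon^0$.

Give layer $\ell$ the weight $2^{-\ell}$. Apply Thm. 3.6 in $\mathcal C(d,\frac12)$ with $2^{-L}\delta$ in place of $\delta$, and undo the change of units. ∎

*Proof of Prop. 4.6.* Use the uniform grid on $[0,1]$ with $\lceil4/\tau^2\rceil$ intervals. The successor of $q_i$ is a grid point nearest to
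$$e^{-\tau}q_i+(1-e^{-\tau})g_i(u_i,q_{\mathcal N(i)}).$$
The rounding error is at most $\tau^2/8\le(1-e^{-\tau})\tau/4$. Relate $q$ to $x\in X$ if they differ by at most $\varepsilon_\ell=(5\ell+1)\tau/4$ in each layer $\ell$. Concrete states move at speed at most 1. After one period, the error in layer $\ell\ge1$ is thus at most
$$e^{-\tau}\varepsilon_\ell+(1-e^{-\tau})(\varepsilon_{\ell-1}+\tau+\tau/4)=\varepsilon_\ell .$$
In layer 0 it is at most $e^{-\tau}\varepsilon_0+(1-e^{-\tau})\tau/4=\varepsilon_0$. ∎

*Proof of Thm. 5.1.* The upper bound follows from Thm. 3.6 and the observation after Def. 3.5.

For the lower bound, fix any $s\in(0,1]$ and give layer $\ell$ of $\Sigma_D$ the weight $\gamma^\ell$. The resulting network lies in $\mathcal C(d,\gamma)$. By Lemma 4.3, it has an input-preserving abstraction of precision $\gamma^\ell(\varepsilon_i^0+D^{-2})$ in layer $\ell$.

Let $\delta\le\delta_D:=\gamma^LD^{-2}$. Apply the definition of $S(\delta)$ and undo the change of units. This gives an abstraction of $\Sigma_D$ with at most $S(\delta)$ states per component. Its precision is at most $2D^{-2}$ at data components and at most $3D^{-2}+\rho^D$ at roots. For large $D$ it satisfies (4.2), so Thm. 4.4 gives
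$$\ln S(\delta)\ge c\,\tau K/D^5 .$$

For small $\delta$, take the largest $D$ with $\delta_D\ge\delta$. Then $D\to\infty$ as $\delta\to0$, and $D\le\ln(1/\delta)/\ln(1/\gamma)$. Since $\gamma^{-\alpha}=d$, we have
$$\delta_D^{-\alpha}=d^{D+2+h}D^{2\alpha}=d^DD^{O(1)}.$$
Hence $\delta^{-\alpha}<\delta_{D+1}^{-\alpha}\le KD^{O(1)}$, and the lower bound follows. ∎

*Proof of Thm. 5.2.* Take $d=2$, $\beta=\epsilon/4$ and $D$ large. In $\Sigma_D$, give weight 1 to the data components, weight
$$\lambda_j=\beta\max\{1,(2^j/D)^{1/2}\}$$
to tree vertices at height $j$, and weight $\beta$ to all other components. The gain is at most $\sqrt2$, and
$$\beta D^{3/2}\le\lambda_h\le\sqrt2\,\beta D^{3/2}.$$
By (4.1), $D=\Theta(\ln N)$ and $N\le e^D$.

(i) Take the abstraction of Lemma 4.3 with $\delta=D^{-2}$, in the new units. Its relation contains only laws of solutions started at points of $X$. For large $D$, its precision is at most $2\beta$ at every component. This is immediate for data components and for components of weight $\beta$. For the remaining tree vertices,
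$$\lambda_j(2^{-j/2}+\rho^D+D^{-2})\le\beta\big(D^{-1/2}+\sqrt2D^{3/2}\rho^D+\sqrt2D^{-1/2}\big)\le2\beta .$$
Related pairs therefore satisfy $\|\mathbb E\xi-H(q)\|\le2\beta$.

Put $W=\|\xi-\mathbb E\xi\|/\beta$. Data components are deterministic, and components of weight $\beta$ deviate from their means by at most $\beta$. For each remaining component, (A.3) and Hoeffding's inequality give
$$\mathbb P(|\xi_i-\mathbb E\xi_i|>\beta t)\le2e^{-2Dt^2}.$$
For $t\ge1$, a union bound yields $\mathbb P(W>t)\le2Ne^{-2Dt^2}\le2e^{-Dt^2}$. Hence $\mathbb EW^2\le1+2e^{-D}/D\le4$, and
$$\big(\mathbb E\|\xi-H(q)\|^2\big)^{1/2}\le4\beta=\epsilon .$$
The composed states occurring in the relation form a monolithic abstraction. By Lemma 4.3, there are at most $\exp(CN\ln^2N)$ of them.

(ii) In the original units, precision $\tau/4$ at a root becomes at most $\tau/(4\beta D^{3/2})$, and the precision at data components is unchanged. So (4.2) holds for large $D$. Thm. 4.4 and (4.1) give $K=\Theta(N/\ln^5N)$ components with $\ln|Q_i|=\Omega(N/\ln^{10}N)$. ∎
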